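# Short Proofs of the Optimization Properties of Outer γ-Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phu and An showed that every γ-minimizer and every γ-infimizer of an outer γ-convex function on a convex subset of a normed space is global, also after a continuous linear disturbance. On a compact interval they obtained a converse: stability of the first property forces a real lower semi-continuous function to be outer γ-convex, and stability of the second forces the same for the lower semi-continuous hull of a real function bounded from below. We give short self-contained proofs of these results. The direct part rests on one Jensen inequality, taken at the last point of a chain inside a ball. The converse rests on one small tilt, and needs its hypothesis only for a dense set of slopes. The characterization of real outer γ-convex functions by level sets is included.

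## 1. Introduction

For a convex function, minimality on a small ball implies minimality everywhere. If Jensen's inequality is known only along chains of points with steps at most γ > 0, one has to look at balls of radius larger than γ. This leads to the properties

$$(M_\gamma)\qquad \text{every γ-minimizer is a global minimizer,}$$

$$(I_\gamma)\qquad \text{every γ-infimizer is a global infimizer}$$

(the terms are defined in Sec. 4). Phu and An [7] introduced outer γ-convex functions in order to describe when these properties survive all linear disturbances. Their main theorem has three parts. Here $D$ is a convex subset of a real normed space $X$, and $\operatorname{lsc} f$ is the lower semi-continuous hull of $f$.

- **(A)** A function $f:D\to\mathbb R$ is outer γ-convex if and only if all lower level sets of all functions $f+\xi$, $\xi\in X^*$, are outer γ-convex.
- **(B)** Let $f:D\to\mathbb R\cup\{-\infty\}$. If $f$ or $\operatorname{lsc}f$ is outer γ-convex, then $f+\xi$ has $(M_\gamma)$ and $(I_\gamma)$ for every $\xi\in X^*$.
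- **(C)** Let $f:[a,b]\to\mathbb R$ be bounded from below. Then $\operatorname{lsc}f$ is outer γ-convex if and only if $f+\xi$ has $(I_\gamma)$ for every linear $\xi$. If $f$ is lower semi-continuous, then $f$ is outer γ-convex if and only if $f+\xi$ has $(M_\gamma)$ for every linear $\xi$.

These are Propositions 3.2 and 4.2–4.5 of [7]. We prove them as Propositions 3.1, 4.3 and 4.5 below.

The work lies in (B) and (C). To reach $(I_\gamma)$, the proof in [7] thins out chains to bound their number of points, extracts a convergent sequence of whole chains, and deduces that $\operatorname{lsc}f$ inherits outer γ-convexity. All three steps can be dropped, because it is enough to follow a single point of each chain (Proposition 4.2). For (C), the proof in [7] passes to the auxiliary class of γ-convex like functions and then quotes Theorem 3.1 of [6], which was stated for a different notion of γ-minimizer. We instead construct a non-global γ-minimizer directly (Proposition 4.4). Beyond elementary analysis, we use only the Hahn–Banach theorem, and that only in (A).

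The proof of (A) is already short in [7], and we keep it. Its device of levelling two function values by a linear term is the usual way to prove Crouzeix's characterization of convexity through quasiconvexity [2]; see also [3]. Propositions 2.1 and 4.1 are likewise facts from [7], with their proofs condensed. The idea of testing generalized convexity by the behaviour of local minimizers under linear disturbances is due to Phu and An [5, 6]. Outer γ-convexity was developed further in [1, 4]. We could not consult the full texts of [1, 4, 5, 6], so our comparison is with the proof as given in [7], and we claim no priority for the tilting idea itself.

## 2. Outer γ-Convex Sets

Fix γ > 0. For $x_0,x_1\in X$ and $\lambda\in[0,1]$, write $x_\lambda:=(1-\lambda)x_0+\lambda x_1$. The open ball with centre $x$ and radius $r$ is $B(x,r)$.

**Definition 2.1.** *A γ-chain from $x_0$ to $x_1$ is a finite sequence $x_{\lambda_0},\dots,x_{\lambda_k}$ with*

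$$0=\lambda_0\le\dots\le\lambda_k=1,\qquad \|x_{\lambda_{i+1}}-x_{\lambda_i}\|\le\gamma\quad(0\le i<k).$$

*A set $S\subseteq X$ is outer γ-convex if any two of its points are joined by a γ-chain contained in $S$.*

In a closed subset of the line, only a long gap can obstruct a chain (compare [7, Proposition 2.5]).

**Proposition 2.1.** *Let $S\subseteq\mathbb R$ be closed, and suppose that the points $x_0<x_1$ of $S$ are not joined by a γ-chain in $S$. Then there are $p,q\in S$ with $q-p>\gamma$ and $]p,q[\,\cap S=\emptyset$.*

*Proof.* Let $p$ be the supremum of the points of $[x_0,x_1]$ that can be reached from $x_0$ by a γ-chain in $S$. Then $p\in S$, and some reachable point lies in $[p-\gamma,p]$, so $p$ is reachable too. Hence $p<x_1$. By maximality of $p$, every point of $S\,\cap\,]p,x_1]$ exceeds $p+\gamma$. This set therefore equals the nonempty compact set $S\cap[p+\gamma,x_1]$, and we take its least element as $q$. ■

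## 3. Outer γ-Convex Functions

From now on $D\subseteq X$ is convex, and $0\cdot(-\infty):=0$.

**Definition 3.1.** *A function $f:D\to\mathbb R\cup\{-\infty\}$ is outer γ-convex if any $x_0,x_1\in D$ are joined by a γ-chain each of whose points $x_\lambda$ satisfies*

$$f(x_\lambda)\le(1-\lambda)f(x_0)+\lambda f(x_1). \tag{3.1}$$

Adding a real affine function to $f$ changes both sides of (3.1) by the same amount, so it does not affect outer γ-convexity. Put $\mathcal L_\alpha(f):=\{x\in D:f(x)\le\alpha\}$.

**Proposition 3.1.** *A function $f:D\to\mathbb R$ is outer γ-convex if and only if $\mathcal L_\alpha(f+\xi)$ is outer γ-convex for all $\xi\in X^*$ and $\alpha\in\mathbb R$.*

*Proof.* *Necessity.* The function $g=f+\xi$ is outer γ-convex. A chain that satisfies (3.1) for $g$ and has both ends in $\mathcal L_\alpha(g)$ lies in $\mathcal L_\alpha(g)$.

*Sufficiency.* Given $x_0\ne x_1$ in $D$, the Hahn–Banach theorem provides $\xi\in X^*$ such that $g=f+\xi$ takes the same value $\alpha$ at $x_0$ and $x_1$. A γ-chain joining them in $\mathcal L_\alpha(g)$ satisfies (3.1) for $g$, and hence for $f$. ■

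The *lower semi-continuous hull* of $f$ is

$$\operatorname{lsc}f(x):=\liminf_{y\to x}f(y)=\sup_{r>0}\ \inf_{D\cap B(x,r)}f\qquad(x\in D).$$

It is lower semi-continuous and at most $f$, and it equals $f$ when $f$ is lower semi-continuous. For $\xi\in X^*$, continuity gives $\operatorname{lsc}(f+\xi)=\operatorname{lsc}f+\xi$.

## 4. Optimization Properties

Let $f:D\to\mathbb R\cup\{-\infty\}$ and $x^*\in D$. We call $x^*$ a *γ-minimizer* if $f\ge f(x^*)$ on $D\cap B(x^*,\gamma+\varepsilon)$ for some $\varepsilon>0$. We call it a *γ-infimizer* if $f\ge\operatorname{lsc}f(x^*)$ on such a set. When the respective inequality holds on all of $D$, the point is a *global minimizer* or a *global infimizer*.

**Proposition 4.1.** *Let $f:D\to\mathbb R\cup\{-\infty\}$.*

(a) *$f$ has $(I_\gamma)$ if and only if $\operatorname{lsc}f$ has $(M_\gamma)$.*

(b) *If $f$ has $(I_\gamma)$, then $f$ has $(M_\gamma)$.*

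*Proof.* (a) On a relatively open subset of $D$, the functions $f$ and $\operatorname{lsc}f$ have the same lower bounds. So the γ-infimizers of $f$ are exactly the γ-minimizers of $\operatorname{lsc}f$, and likewise for the global notions.

(b) At a γ-minimizer $x^*$ we have $\operatorname{lsc}f(x^*)=f(x^*)$. Thus $x^*$ is a γ-infimizer, and $(I_\gamma)$ gives $f\ge f(x^*)$ on $D$. ■

The next proposition is the core of (B).

**Proposition 4.2.** *Every outer γ-convex function $f:D\to\mathbb R\cup\{-\infty\}$ has $(I_\gamma)$.*

*Proof.* Let $f\ge m:=\operatorname{lsc}f(x^*)$ on $U:=D\cap B(x^*,\gamma+\varepsilon)$, and suppose that $f(x)<m$ for some $x\in D$. Then $m$ is finite and $x\notin U$. Fix a real $\beta$ with $f(x)\le\beta<m$, and choose $y_n\in U$ with $y_n\to x^*$ and $f(y_n)\to m$.

Join $y_n$ to $x$ by a γ-chain satisfying (3.1), and let $z_n=(1-t_n)y_n+t_nx$ be its last point in $U$. The next point of the chain is at distance at least $\gamma+\varepsilon$ from $x^*$, so

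$$\|z_n-x^*\|\ge\varepsilon. \tag{4.1}$$

On the other hand, since $z_n,y_n\in U$,

$$m\le f(z_n)\le(1-t_n)f(y_n)+t_n\beta\le f(y_n)-t_n(m-\beta).$$

As $f(y_n)\to m$, this forces $t_n\to0$. Hence $z_n\to x^*$, contrary to (4.1). ■

**Proposition 4.3.** *Let $f:D\to\mathbb R\cup\{-\infty\}$. If $f$ or $\operatorname{lsc}f$ is outer γ-convex, then $f+\xi$ has $(I_\gamma)$ and $(M_\gamma)$ for every $\xi\in X^*$.*

*Proof.* The hypothesis passes from $f$ to $f+\xi$, so we may take $\xi=0$. If $f$ is outer γ-convex, apply Propositions 4.2 and 4.1(b). If $\operatorname{lsc}f$ is outer γ-convex, it has $(M_\gamma)$ by the first case, and Proposition 4.1 gives both properties for $f$. ■

For the converse, we place a global minimizer on one side of a long gap in a level set. A slight tilt towards that side leaves a non-global γ-minimizer on the other. For $f:[a,b]\to\mathbb R$ and $t\in\mathbb R$, write $f_t(x):=f(x)+tx$.

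**Proposition 4.4.** *Let $f:[a,b]\to\mathbb R$ be lower semi-continuous and not outer γ-convex. Then $f_t$ fails $(M_\gamma)$ for all $t$ in some nonempty open interval.*

*Proof.* Take $x_0<x_1$ for which Definition 3.1 fails. Subtracting an affine function from $f$ only translates the set of slopes in question, so assume $f(x_0)=f(x_1)=0$. Proposition 2.1, applied to the closed set $\mathcal L_0(f)$, gives $p,q\in[a,b]$ with

$$q-p>\gamma,\qquad f(p)\le0,\quad f(q)\le0,\qquad f>0\ \text{ on }\ ]p,q[. \tag{4.2}$$

Let $u$ be a global minimizer of $f$. By (4.2), $u\notin\,]p,q[$. Reflecting the line if necessary, which reverses the signs of the slopes, we may assume $u\le p$.

Fix $c\in\,]p,q-\gamma[$. By (4.2) and lower semi-continuity, $\mu:=\min_{[c,c+\gamma]}f$ is positive. Let $0<t<\mu/(q-c)$, and let $v$ minimize $f_t$ on $[c,b]$. For $x\in[c,c+\gamma]$,

$$f_t(x)\ge\mu+tc>tq\ge f_t(q).$$

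Therefore $v>c+\gamma$, and $v$ is a γ-minimizer of $f_t$ on $[a,b]$, with $\varepsilon=v-c-\gamma$. It is not a global minimizer, since $f(u)\le f(v)$ and $u<v$ give $f_t(u)<f_t(v)$. ■

**Proposition 4.5.** *For $f:[a,b]\to\mathbb R$ bounded from below, the following are equivalent:*

(i) *$\operatorname{lsc}f$ is outer γ-convex;*

(ii) *$f_t$ has $(I_\gamma)$ for every $t\in\mathbb R$;*

(iii) *$f_t$ has $(I_\gamma)$ for every $t$ in a dense subset of $\mathbb R$.*

*If $f:[a,b]\to\mathbb R$ is lower semi-continuous, the equivalence holds with $f$ in place of $\operatorname{lsc}f$ and $(M_\gamma)$ in place of $(I_\gamma)$.*

*Proof.* Proposition 4.3 shows that (i) implies (ii), and (ii) implies (iii) trivially. Assume (iii). The function $h=\operatorname{lsc}f$ is real-valued and lower semi-continuous. By Proposition 4.1(a), $h_t=\operatorname{lsc}(f_t)$ has $(M_\gamma)$ for a dense set of $t$. Proposition 4.4 now gives (i).

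A lower semi-continuous $f:[a,b]\to\mathbb R$ is bounded from below, and $\operatorname{lsc}(f_t)=f_t$. So the last assertion follows from Proposition 4.1(a). ■

This completes the proof of (A), (B) and (C).

## 5. Concluding Remarks

The statements for ordinary convexity [7, Propositions 4.6 and 4.7] follow by letting γ vary. A local minimizer or infimizer is a γ-minimizer or γ-infimizer for all small γ, and a convex function is outer γ-convex for every γ. So if $f$ or $\operatorname{lsc}f$ is convex, Proposition 4.3 makes all local minimizers and infimizers of $f+\xi$ global. Conversely, let $f:[a,b]\to\mathbb R$ be bounded from below, and suppose that all local infimizers of every $f_t$ are global. By Proposition 4.5, $\operatorname{lsc}f$ is outer γ-convex for every γ > 0. On each segment, the points satisfying (3.1) for $\operatorname{lsc}f$ then form a dense closed set, so $\operatorname{lsc}f$ is convex.

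In (C), the compact interval cannot be replaced by $\mathbb R$ or by an arbitrary compact convex set. Consider $f(x)=-\|x\|^2$, either on $\mathbb R$ or on the closed Euclidean disc of radius γ about the origin. It is continuous and strictly concave, and its domain contains a segment longer than γ, so it is not outer γ-convex. On $\mathbb R$, no $f+\xi$ has a local minimizer. On the disc, all local and global minimizers of $f+\xi$ lie on the boundary circle. There $f+\xi=\xi-\gamma^2$, and every local minimizer of a linear functional on a circle is global. In both cases, every $f+\xi$ has $(M_\gamma)$ and $(I_\gamma)$.
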